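# The Price of Walking: Variance, Time and Memory for Monotone Unbiased Estimators of Quantum Partition Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Random-walk estimators of $\mathcal Z=\mathrm{tr}(e^{-\beta H})$, such as the Hypercube Walk Estimator, are unbiased and use almost no memory. When the absolute row sums of $H$ are at most $1$, their relative variance is bounded by $\exp(O(\beta))$. We ask how much can be gained by spending exponential time and memory on each sample. We study *monotone estimators*: random programs that add and multiply coupling signs, Hutchinson probes and nonnegative constants, are drawn without looking at the signs, and are unbiased as power series. Fix $\varepsilon>0$ and consider $n+O(\log\beta)$ qubits, with $n$ large and $\beta\le 2^{\eta(\varepsilon)n}$. Allow $S$ registers, where $n^2\le S\le2^{(1-\varepsilon)n}$, and time $(2^n/S)^t$ per sample, where $t\ge40/\varepsilon$. We prove that the best worst-case relative second moment $V$ satisfies

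$$n\left\lfloor \frac{\beta}{2^{12t}n^{10}}\right\rfloor\;\le\;\log_2V\;\le\;3n\left\lceil\frac{\beta}{2^{t/3}}\right\rceil .$$

The variance of monotone estimators therefore stays exponential in $\beta/\mathrm{poly}(n)$ even with time $2^{O(n)}$ per sample. For $\beta\ge n^{20}$, the optimal product of time and second moment is $(2^n/S)^{\Theta(\log\beta)}$, which exceeds the cost of exact diagonalization. The lower bounds use no complexity assumption. They hold for time-independent, $O(\log\beta)$-local Hamiltonians that we construct.

## 1 Introduction

The partition function $\mathcal Z=\mathrm{tr}(e^{-\beta H})$ of a quantum spin system is a weighted sum over closed walks on its configuration space. Sampling these walks avoids storing any vector of exponential length. Dubey, Sehanobish and Choromanski [9] develop this idea into the Hypercube Walk Estimator (HWE), which is exactly unbiased and runs in polynomial memory. For its basic variant they prove a sample bound $\exp(O(\beta W))$, where $W$ is the largest absolute row sum of $H$.

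There are many natural ways to try to improve this bound. One can merge walks, sum short stretches exactly, nest several levels of averaging, insert more probes, or contract parts of the tensor network defined by the local terms. Exact diagonalization takes time $2^{O(n)}$ on $n$ spins. One might hope that some combination of these devices matches that time in small memory.

In this work, we show that no combination does, provided that it samples without looking at the signs of the couplings and uses no negative constants. We also determine how fast the variance can fall as the time per sample grows.

**Setting and Models.** We normalize $W\le1$, so our $\beta$ corresponds to $\beta W$ in [9].

1. **Sign families.** A sign family consists of the Hamiltonians $H(s)=-\sum_{e}s_eH_e$ with $s_e\in\{\pm1\}$. The $H_e$ are symmetric $N\times N$ matrices with nonnegative entries, zero diagonal and disjoint supports. The row sums of $\sum_eH_e$ are at most $1$.
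2. **Monotone estimators.** An estimator knows $\beta$ and all the $H_e$. It draws a program of additions and multiplications and then runs it on $s$. Section 3.1 gives the definition.

**Contributions.** Let $n$ be large and $\beta\le2^{\eta n}$. For monotone estimators with $n^2\le S\le2^{(1-\varepsilon)n}$ registers on $n+O(\log\beta)$ qubits, we prove the following.

- **Exponential variance is necessary.** With time $2^{O(n)}$ per sample and $\beta$ above a constant multiple of $n^{10}$, the worst-case relative second moment is $\exp(\Omega(\beta/n^9))$. The exponent in [9] can thus be reduced by at most a factor polynomial in $n$.
- **A full tradeoff.** Time $(2^n/S)^t$ divides that exponent by $2^{\Theta(t)}$, up to polynomial factors in $n$, until the exponent is itself polynomial in $n$ (Theorem 3.1).
- **Optimal total cost.** For $\beta\ge n^{20}$, the best product of expected time and second moment is $(2^n/S)^{\Theta(\log\beta)}$ (Corollary 3.2).

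The lower bound rests on one comparison. On our Hamiltonians, walks that wind once around a long cycle carry a substantial part of $\mathcal Z$. The output of a small-memory program has exponentially small correlation with these walks. To give them their correct expected weight, the output must have a very large second moment.

**Organization.** Section 3.1 defines the model and states the results. Sections 3.2–3.4 construct the Hamiltonians and derive the lower bounds from two propositions, which are proved in Appendices A and B. Section 4 discusses consequences. Appendix C proves the upper bounds.

## 2 Related Work

**Random-walk trace estimation.** HWE [9] combines graph random features [8] with Hutchinson's probes [15]. Its variance analysis uses only the row sums of $H$, so it applies to every sign family.

**The sign problem.** For independent importance sampling of single paths, the relative variance is governed by the inverse square of the average sign; see [13]. That argument does not cover estimators that sum exponentially many paths in each sample, which is the idea behind multilevel blocking [17]. Troyer and Wiese [21] showed that a generic solution of the sign problem is NP-hard. Our variance bounds are unconditional and can exceed any fixed power of the Hilbert space dimension.

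**Algorithms and conditional hardness.** Bravyi et al. [6] approximate partition functions of local Hamiltonians in time $2^n\,\mathrm{poly}(n,\beta\|H\|)$ with exponential memory. Guo et al. [12] achieve subexponential time and polynomial memory when $\beta$ times the total interaction strength is $O(n)$. They use signed identities from the recently announced refutation of the Exponential Time Hypothesis. Our lower bounds concern much lower temperatures. The $2^{(1-o(1))n}$ lower bound of Chia et al. [7] assumes the strong form of that hypothesis.

**Monotone simulation.** The closest model is that of Huang, Newman and Szegedy [14]. They prove a lower bound of order $n2^n$ for exact monotone simulation of quantum circuits, and ask whether small-memory simulators can approach time $2^n$. Aaronson and Chen [1] adapt Savitch's recursion [19] to simulate depth $d$ in time $d^{O(n)}$ and polynomial space. Our upper bound combines this recursion, in its blocked form [1, 2], with random intermediate states.

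**Proof techniques.** Related lower bounds for exact problems concern monotone formulas [20], pebble automata [10] and resolution [4]. From [4] we take the idea of combining a recursive subdivision of time with isoperimetry. The monotone and resolution arguments rely on every intermediate result being valid. A single output of an unbiased estimator may instead omit almost all valid paths, and it may contain invalid ones that cancel only on average. We therefore prove a correlation bound. Our spectral estimate uses the non-backtracking trace method for random lifts and signings [5, 18].

## 3 The Price of Walking

### 3.1 Monotone Estimators

Treat the signs $s_e$ as commuting indeterminates. Then $\mathcal Z(s)=\mathrm{tr}(e^{-\beta H(s)})$ is a power series with nonnegative coefficients. Let $z_1,z_2,\dots$ be further indeterminates, called *probes*, which are evaluated at independent uniform signs.

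A *program* of length $T$ with $S$ registers is a list of $T$ instructions. Each instruction writes one of the following into a register: a sign $s_e$, a probe, a nonnegative constant, or the sum or product of two registers. The last value written is the output $f(s,z)$.

A *monotone estimator* is a probability distribution over programs with two properties:

- The distribution may depend arbitrarily on the family and on $\beta$, but not on $s$.
- The output $\hat{\mathcal Z}$, averaged over the program and the probes, equals $\mathcal Z(s)$ coefficient by coefficient.

Drawing the program is free. The estimator has *time* $T_0$ if $\mathbb E[T^j]\le(jT_0)^j$ for all integers $j\ge1$. This permits exponential tails, such as those of geometric walk lengths. Its *relative second moment* is

$$V=\max_s\ \mathbb E[\hat{\mathcal Z}^2]/\mathcal Z(s)^2 .$$

An average of independent samples needs $(V-1)/\alpha^2$ of them to guarantee relative root-mean-square error $\alpha$.

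Both variants of HWE are monotone estimators with $O(1)$ registers. Their transition probabilities depend only on $|H_{uv}|$. Each walk contribution is a positive constant times a product of entries of $-H$, possibly multiplied by a probe. The class is closed under averaging independent estimators. Programs may also exploit the tensor structure of the $H_e$.

**Theorem 3.1 (Variance, Time and Memory).** *For every $\varepsilon\in(0,1)$ there is $\eta>0$ such that the following holds for all large $n$. Let $1\le\beta\le2^{\eta n}$, $n^2\le S\le2^{(1-\varepsilon)n}$, $\sigma=2^n/S$ and $t\ge1$.*

*(a) If $\beta\ge2^{12t}n^{10}$, there is a sign family on which every monotone estimator with $S$ registers and time $\sigma^t$ satisfies*

$$\log_2V\ge n\left\lfloor\beta/(2^{12t}n^{10})\right\rfloor .$$

*The family acts on $n$ data qubits and a head register of at most $100\log_2\beta$ qubits. It has at most $\beta^{100}$ terms, each acting on the head and one data qubit.*

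*(b) If $t\ge40/\varepsilon$, every sign family with $N\le\beta^{100}2^n$ has a monotone estimator with $S$ registers, time $\sigma^t$ and*

$$\log_2V\le3n\lceil\beta/2^{t/3}\rceil .$$

The next statement needs no tail condition on $T$.

**Corollary 3.2 (Total Cost).** *In the same setting, let $\beta\ge n^{20}$. On some family of the form in (a), every monotone estimator with $S$ registers has*

$$V\cdot\mathbb E[T]\ge\sigma^{(\log_2\beta)/24}.$$

*Every family in (b) has such an estimator with $V\cdot\mathbb E[T]\le\sigma^{4\log_2\beta}$.*

### 3.2 The Hard Hamiltonians

The head moves on a sparse graph. At each move it reads and rewrites one coordinate of the hypercube $\{0,1\}^n$, much as a Feynman clock applies one gate per step.

Take integers $c\ge n\ge2$ and $p\ge1$, and put

$$\Delta=2nc,\qquad D=2p,\qquad b=\frac{p}{\sqrt{\Delta-1}},\qquad\Lambda=\lceil12b\Delta\rceil\ge12p\sqrt\Delta .$$

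Let $\rho$ be the least integer with $c^\rho\ge\Lambda^3$. Since $2\Delta\le c^4$ and $c^\rho\le\Lambda^5$, we have $(2\Delta)^\rho\le\Lambda^{20}$. We assume throughout that

$$\Lambda^{95}\le2^n. \tag{1}$$

**The base graph.** For $d,g\ge3$ and every even $v\ge4d^g$, there is a $d$-regular graph on $v$ vertices with girth at least $g$ [11]. Taking a bipartite double cover gives a bipartite $2\Delta$-regular graph $B$ of girth greater than $2\rho$. We can take $|V(B)|\le\Lambda^{42}$ to be a power of two.

Split $B$ into $4nc$ perfect matchings, and give each label $(i,a,a')\in[n]\times\{0,1\}^2$ to $c$ of them. Every vertex then meets exactly $c$ edges of each label.

**The head graph.** Let $m$ be the power of two in $[\Lambda^{50},2\Lambda^{50})$. An *$m$-lift* $G$ of $B$ replaces each vertex by $m$ copies, and each edge by a perfect matching between the copies of its endpoints. It inherits the degree, the labels and the girth bound, and it has at most $\Lambda^{95}$ edges. In a *random lift*, the matchings are independent and uniform.

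**The Hamiltonian.** For an edge $e$ of $G$ with left end $u$, right end $v$ and label $(i,a,a')$, let

$$A_e=|v\rangle\langle u|\otimes|a'\rangle\langle a|_i+|u\rangle\langle v|\otimes|a\rangle\langle a'|_i .$$

Thus crossing $e$ from left to right reads $a$ from qubit $i$ and writes $a'$. Crossing it in the other direction does the reverse. Set

$$A=\sum_es_eA_e,\qquad H=-(b/\beta)A,\qquad\mathcal Z=\mathrm{tr}(e^{bA}).$$

The matrix $A$ is a signed adjacency matrix of a simple $\Delta$-regular graph $X_G$ on $V(G)\times\{0,1\}^n$, which has $N\le4^n$ vertices. We obtain a sign family whenever $b\Delta\le\beta$. Define $X_B$ from $B$ in the same way. Distinct edges at a vertex of $X_G$ or $X_B$ project to distinct edges of $G$ or $B$.

### 3.3 Long Cycles

Take integers $k,M\ge1$, put $\ell=12n^3$, and assume that

$$K:=3\cdot2^kM\ell\le p. \tag{2}$$

A cycle is *spread* if every $6n^2$ consecutive edges act on all $n$ qubits. We join certain pairs of its edges by *links*:

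- A *head link* joins two consecutive edges.
- A *wire* joins an edge to the next edge around the cycle that acts on the same qubit.

A spread $K$-cycle has $K$ links of each kind. It is *admissible* if, along every wire, the bit written by the first edge is the bit read by the second.

Call a connected unicyclic subgraph $U\subseteq G$ *isolated* if it stays unicyclic after adding all paths of length at most $\rho$ that start in $U$. In that case, every path of length at most $\rho$ between two vertices of $U$ lies in $U$.

A monomial in $(s,z)$ is *good* if it meets three conditions:

- It has degree $D$ in $s$.
- Its edges form an isolated unicyclic graph whose cycle is an admissible $K$-cycle.
- The cycle edges have exponent $1$, and all other edges and all probes have even exponent.

Let $\Phi(f)$ be the sum of the coefficients of the good monomials of $f$. Write $\|f\|^2=\mathbb E_{s,z}[f^2]$ for independent uniform signs.

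**Proposition 3.3 (Weight of Long Cycles).** *Under (1) and (2), some $m$-lift $G$ satisfies*

$$\Phi(\mathcal Z)^2\ge2^{-5n}\Delta^K\,e^{-K^2/p-4p/\Delta}\,\|\mathcal Z\|^2 .$$

*(Proof in Appendix A.)*

**Proposition 3.4 (Correlation Bound).** *Assume (1) and (2), and let $\delta=8SD^{10}/2^n$. For every $m$-lift $G$, the output $f$ of any program of length $T$ with $S$ registers satisfies*

$$\Phi(f)^2\le2^n\Delta^K\big(TD^3\delta^{k/2}\big)^M\|f\|^2 .$$

*(Proof in Appendix B.)*

### 3.4 From Correlation to Variance

*Proof of Theorem 3.1(a) and of the lower bound in Corollary 3.2.* Choose

$$k=\lceil4t+40/\varepsilon\rceil,\quad R=36\cdot2^kn^3,\quad M=\left\lfloor\frac{\beta}{2^{12t}n^{10}}\right\rfloor,\quad c=R^2,\quad p=MR^2 .$$

Then $K=MR\le p$ and $K^2/p+4p/\Delta\le2M$. For large $n$,

$$b\Delta\le p\sqrt{2\Delta}=2\sqrt n\,R^3M\le2^{12t}n^{10}M\le\beta .$$

Hence $H$ is a sign family, $D,M\le\beta$, and $\Lambda^{95}\le(13\beta)^{95}\le\beta^{100}$. For small enough $\eta$, condition (1) holds, $\beta^4\le2^n$, and $\delta\le\sigma^{-1/2}$.

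Take $G$ from Proposition 3.3. Averaging over the probes keeps exactly the monomials in which every probe has even exponent. Unbiasedness therefore gives $\Phi(\mathcal Z)=\mathbb E[\Phi(f)]$. Since the program is drawn independently of $s$, we also have $\mathbb E\|f\|^2\le V\|\mathcal Z\|^2$. Proposition 3.4 and Cauchy–Schwarz yield

$$\Phi(\mathcal Z)^2\le2^n\Delta^K(D^3\delta^{k/2})^M\,\mathbb E[T^M]\,V\,\|\mathcal Z\|^2 .$$

Compare this with Proposition 3.3, and use $\delta^{-k/2}\ge\sigma^{k/4}\ge2^{10n}\sigma^t$ and $D^3M\le2^n$:

$$V\cdot\mathbb E[T^M]\ge2^{-6n}e^{-2M}\big(2^{9n}M\sigma^t\big)^M\ge2^{nM}(M\sigma^t)^M. \tag{3}$$

If the estimator has time $\sigma^t$, this gives $V\ge2^{nM}$.

For the corollary, define $t$ by $2^{12t}n^{10}=\beta$. Then $M=1$ and $t\ge(\log_2\beta)/24$, so (3) gives the claim. □

## 4 The Sign Problem and Variance Scaling

**Dependence on temperature.** Time $2^{O(n)}$ corresponds to constant $t$, and Theorem 3.1(a) then gives $V\ge\exp(\Omega(\beta/n^9))$. Take $\beta$ to be a large power of $n$. It follows that, with this time and $2^{(1-\varepsilon)n}$ registers, no monotone estimator guarantees $V\le\exp(\beta^{1-\gamma}\mathrm{poly}(n))$ for a fixed $\gamma>0$.

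**Role of the signs.** Start a simple random walk at a uniform vertex of $X_G$ and run it for $\mathrm{Poisson}(b\Delta)$ steps. If it closes, output $Ne^{b\Delta}$ times the product of its signs, and otherwise output $0$. This is a monotone estimator with $O(1)$ registers. When all signs are positive, its relative second moment is $Ne^{b\Delta}/\mathcal Z\le N$. Anything larger is caused by the signs.

**Role of the memory.** With $O(N\log\beta)$ registers, the estimator of Appendix C can use a single block and a single segment. It then achieves $V\cdot\mathbb E[T]=\mathrm{poly}(N,\beta)$. With $2^{(1-\varepsilon)n}$ registers and $\beta=n^{20}$, Corollary 3.2 forces cost $2^{\Omega(n\log n)}$. Diagonalizing the same Hamiltonian costs $8^n\mathrm{poly}(n)$.

## 5 Conclusion

For monotone estimators with at most $2^{(1-\varepsilon)n}$ registers, the exponential dependence on $\beta$ in the analysis of HWE survives any single-exponential amount of work per sample. In the range $n^{20}\le\beta\le2^{\eta n}$, the worst-case total cost can be reduced from $\exp(O(\beta))$ to $(2^n/S)^{\Theta(\log\beta)}$, and no further.

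## A Proof of Proposition 3.3

Let $G$ be a random $m$-lift. We bound $\mathbb E_G\|\mathcal Z\|^2$ from above and $\mathbb E_G\Phi(\mathcal Z)$ from below.

### A.1 The Second Moment of the Partition Function

Let $A_r$ be the matrix whose entries sum the sign products of the non-backtracking walks of length $r$ in $X_G$.

**Lemma A.1.** *For $0\le r\le\Lambda$, we have $\mathbb E_{G,s}\,\mathrm{tr}A_r\le N(\Delta-1)^{r/2}$.*

*Proof.* The case $r=0$ is immediate, so let $r\ge1$ and fix the starting vertex. A closed walk survives the average over $s$ only if its head walk uses every edge an even number of times. This head walk is closed and non-backtracking. Suppose that it traces a graph with $v$ vertices and $e$ edges. Then $\xi=e-v+1\ge1$.

The *pattern* of the walk records its sequence of base edges and the pairs of times at which the head is at the same vertex. A given pattern occurs with probability at most

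$$m^{v-1}(m-r)^{-e}\le2m^{-\xi}.$$

We now count the possible patterns. Every traced vertex other than the root has degree at least $2$. Cut the traced graph into *chains* at the root and at all vertices of degree at least $3$. If there are $e'$ chains and $v'$ such vertices, then $e'-v'=\xi-1$ and $2e'\ge3(v'-1)$. Hence $e'\le3\xi$.

The walk always traverses a chain in full. Split it into segments of three kinds: first traversals of a chain, second traversals, and maximal runs of later traversals. There are at most $12\xi$ segments. Each has at most $3r$ choices of kind and length $L$. Given the earlier segments, its remaining choices are bounded as follows.

- **First traversal.** There are at most $(\Delta-1)^L$ choices of base edges, with one extra factor $2$ at the start of the walk. The interior vertices are new. The last vertex is new or repeats an earlier one, which gives at most $2r$ choices.
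- **Second traversal.** It copies an earlier segment in one of two directions, which gives at most $2r$ choices.
- **Later run.** It stays in the graph already traced, whose girth exceeds $2\rho$. It is therefore determined by every $\rho$-th vertex and its last vertex. This gives at most $r^{\lceil L/\rho\rceil}\le r(\Delta-1)^{L/2}$ choices, because $(\Delta-1)^{\rho/2}\ge\Lambda$.

The three kinds have total lengths $e$, $e$ and $r-2e$. So there are at most $2(6r^2)^{12\xi}(\Delta-1)^{r/2}$ patterns with a given $\xi$. Finally,

$$4\sum_{\xi\ge1}\big((6\Lambda^2)^{12}/m\big)^\xi\le1 .\qquad\square$$

For $s_e=\pm1$, cancelling backtracks gives $A^j=\sum_{r\le j}c_{j,r}A_r$. Here $c_{j,r}$ counts the walks of length $j$ between two given vertices at distance $r$ in the $\Delta$-regular tree. The adjacency operator of that tree has norm $2\sqrt{\Delta-1}$ [16], and a sphere of radius $r$ has at least $(\Delta-1)^r$ vertices. Thus

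$$c_{j,r}(\Delta-1)^{r/2}\le(2\sqrt{\Delta-1})^j .$$

By Lemma A.1, $\mathbb E\,\mathrm{tr}A^j\le N(\Lambda+1)(2\sqrt{\Delta-1})^j$ for $j\le\Lambda$. For $j>\Lambda$, we use $\|A\|\le\Delta$ and $(2b\Delta)^j/j!\le2^{-j}$. Since $\mathcal Z^2\le N\,\mathrm{tr}(e^{2bA})$, we conclude that

$$\mathbb E_G\|\mathcal Z\|^2\le2\Lambda N^2e^{4p}. \tag{4}$$

### A.2 The Weight of Good Monomials

**Closed walks in the base.** The graph $X_B$ has at most $4^n$ directed edges. Its non-backtracking matrix has the eigenvalue $\Delta-1$. By the Ihara–Bass formula [3], all its non-real eigenvalues have modulus $\sqrt{\Delta-1}$. Since $K$ is even, the number of rooted, cyclically non-backtracking closed walks of length $K$ is at least

$$(\Delta-1)^K-4^n(\Delta-1)^{K/2}\ge\tfrac34(\Delta-1)^K .$$

At each step, a fraction at least $(2c-1)/(\Delta-1)\ge1/(2n)$ of the continuations act on any given qubit. Using $Kn\le2^n$, the number of these walks that are not spread is at most

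$$Kn\cdot4^n(\Delta-1)^{K-1}\big(1-\tfrac1{2n}\big)^{6n^2-1}\le\tfrac14(\Delta-1)^K .$$

So at least $\frac12(\Delta-1)^K$ of them are spread.

**Adding excursions.** Fix one spread walk and put $u=p-K/2$. In the universal cover of $X_B$, its periodic extension lifts to a line $(y_j)_{j\in\mathbb Z}$. Consider walks of length $D$ from $y_0$ to $y_K$ that use each line edge between these points once and use no other line edge.

The distance from $y_0$ is a nonnegative sequence with $K+u$ up-steps and $u$ down-steps. The number of such sequences is

$$\frac{K+1}{K+u+1}\binom Du\ge\frac1{D+1}\binom Du .$$

For each sequence, the $K$ up-steps that are never undone follow the line. Each of the other $u$ up-steps has at least $\Delta-2$ choices.

These walks project to distinct closed walks $\omega$ in $X_B$. Cancelling the backtracks of $\omega$ recovers the spread walk, so different spread walks also give different $\omega$.

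**Lifting to $G$.** Map a $K$-cycle onto the head sequence of the spread walk, and attach trees so that the map to $B$ becomes a covering. The head walk of $\omega$ traces a unicyclic subgraph $U$ of this cover. It uses each cycle edge once and every other edge an even number of times.

Let $U^+$ be the $\rho$-neighborhood of $U$ in the cover. It has $\nu\le D(2\Delta)^{\rho+1}\le\Lambda^{23}$ vertices and the same number of edges. There are at least $(m-\nu)^\nu$ injective ways to send its vertices to copies of their images in $B$. Each is an embedding into $G$ with probability at least $m^{-\nu}$. The expected number of embeddings is therefore at least $1-\nu^2/m\ge\frac12$.

Each embedding gives a different closed walk in $X_G$ above $\omega$. Its monomial is good. Indeed, the embedding of $U^+$ makes $U$ isolated, and the wires are consistent because the spread walk is closed in $X_B$.

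**Summing.** Each closed walk of length $D$ contributes $b^D/D!$ to its monomial in $\mathcal Z$. Hence

$$\mathbb E_G\Phi(\mathcal Z)\ge\frac{b^D(\Delta-1)^K(\Delta-2)^u}{4(D+1)\,u!\,(D-u)!}\ge\frac{\Delta^{K/2}e^{-2p/\Delta}}{4(D+1)}\cdot\frac{p^{2p}}{(p-K/2)!\,(p+K/2)!}.$$

The second step uses $b^2(\Delta-1)=p^2$ and $1-1/(\Delta-1)\ge e^{-2/\Delta}$. Since $K\le p$,

$$\frac{(p!)^2}{(p-K/2)!\,(p+K/2)!}\ge\Big(1-\frac K{2p}\Big)^{K/2}\ge e^{-K^2/(2p)} .$$

Together with $p!\le e\sqrt p\,(p/e)^p$, this gives

$$\mathbb E_G\Phi(\mathcal Z)\ge\frac{\Delta^{K/2}}{90p^2}\exp\Big(2p-\frac{K^2}{2p}-\frac{2p}\Delta\Big). \tag{5}$$

Some lift has $\Phi(\mathcal Z)/\|\mathcal Z\|\ge\mathbb E_G\Phi(\mathcal Z)/(\mathbb E_G\|\mathcal Z\|^2)^{1/2}$. Substitute (4) and (5), and note that $2\cdot90^2p^4\Lambda N^2\le\Lambda^5N^2\le2^{5n}$. This proves the proposition. □

## B Proof of Proposition 3.4

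All polynomials in this appendix have nonnegative coefficients. For a set $P$ of edges and a set $Y$ of probes, let $\hat F(P,Y)$ be the sum of the coefficients of the monomials of $F$ whose variables of odd exponent are exactly $P\cup Y$. Parseval's identity gives $\|F\|^2=\sum\hat F(P,Y)^2$.

Because all these coefficients are nonnegative, the norm is monotone under coefficientwise domination, and

$$\|F\|\,\|F'\|\le\|FF'\|,\qquad\sum_i\|F_i\|^2\le\Big\|\sum_iF_i\Big\|^2. \tag{6}$$

An admissible cycle is specified by a starting vertex, a sequence of qubits, one bit per wire, and one of $c$ edges at each step. So there are at most $2^n\Delta^K$ admissible cycles, and Cauchy–Schwarz gives $\Phi(f)^2\le2^n\Delta^K\|f\|^2$. This proves the proposition if $\delta\ge1$ or $T\ge2^{nk/2}$. From now on we may assume that

$$\mu:=\log_2(8SD^{10})<n,\qquad h:=\lceil\log_2T\rceil\le D .$$

### B.1 Products Correlate Poorly with Long Cycles

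Suppose that a monomial of $F$ times a monomial of $F'$ is good. Color each cycle edge by the factor that contains it. For $\kappa>0$, let $\Phi_\kappa(F,F')$ be the part of $\Phi(FF')$ that comes from pairs of monomials with at least $\kappa$ bichromatic links.

**Lemma B.1.** $\Phi_\kappa(F,F')\le2\,\Delta^{K/2}\,2^{-\kappa/2}\,\|F\|\,\|F'\|$.

*Proof.* Call edge sets $P,P'$ *partners* if they meet three conditions:

- $P\cup P'$ lies in an isolated unicyclic graph with at most $D$ vertices.
- The cycle $\gamma$ of that graph is admissible and equals $P\triangle P'$.
- Both $P$ and $P'$ meet $\gamma$.

The odd edge sets of any contributing pair of monomials are partners, and their odd probe sets agree.

A *gap* is a maximal arc of $\gamma\setminus P$. Let $a$ be the number of gaps, and let $w$ be the number of wires with both ends in $\gamma\setminus P$. Define

$$\psi(P,P')=2^{a}\,(nc)^{-|\gamma\setminus P|}\,2^{-w}.$$

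There are $2a$ bichromatic head links and $K$ wires in all. Therefore

$$\psi(P,P')\,\psi(P',P)=\Delta^{-K}\,2^{\#\text{bichromatic links}}. \tag{7}$$

We claim that $\sum_{P'}\psi(P,P')\le2$ for every $P$. Fix one isolated unicyclic graph $U\supseteq P$ with at most $D$ vertices. A partner is determined by its cycle $\gamma$. By isolation, every gap of length at most $\rho$ lies in $U$. Call the other gaps *long*, and let $\lambda$ be their number. If $\lambda=0$, then $\gamma$ is the cycle of $U$, and it contributes at most $1$.

If $\lambda\ge1$, removing the long gaps leaves $\lambda$ paths in $U$. Each directed path has at most $2D^2$ choices, and each long gap has at most $K$ possible lengths. Fix these data, and let $L$ be the total length of the long gaps. The remaining choices are:

- $n^L$ sequences of qubits on the long gaps;
- for each sequence, at most $2^w$ assignments of bits, because a wire with an end in one of the fixed paths has a known bit;
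- at most $c^{L-\lambda\rho}$ choices of edges, because the girth bound determines the last $\rho$ edges of each long gap.

Each short gap contributes a factor at most $2/(nc)\le1$ to $\psi$. The fixed data thus contribute at most $(2c^{-\rho})^\lambda$. Since $c^\rho\ge\Lambda^3\ge8D^2K$,

$$\sum_{P'}\psi(P,P')\le\sum_{\lambda\ge0}\big(4D^2Kc^{-\rho}\big)^\lambda\le2 .$$

By (7), summing over partners,

$$\Phi_\kappa(F,F')\le\Delta^{K/2}2^{-\kappa/2}\sum_{Y,P,P'}\hat F(P,Y)\sqrt{\psi(P,P')}\cdot\hat F'(P',Y)\sqrt{\psi(P',P)} .$$

Cauchy–Schwarz and the claim finish the proof. □

**Lemma B.2.** *If a set $Q$ of edges of a spread $K$-cycle has $\ell\le|Q|\le K-\ell$, then at least $2n$ links leave $Q$.*

*Proof.* Divide the cycle into blocks of $6n^2$ consecutive edges. If one block lies inside $Q$ and another lies outside it, each qubit has at least two wires leaving $Q$.

Otherwise, after replacing $Q$ by its complement if necessary, no block lies inside $Q$. The set $Q$ meets at least $\ell/(6n^2)=2n$ blocks, and each of them contains a head link leaving $Q$. □

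### B.2 Small Memory Forces Many Bichromatic Links

Expand the program into *parse trees*, whose nodes are labelled by instruction numbers. The root has label $T$. A product node has both operands as ordered children, a sum node selects one operand, and loads are leaves. A child is labelled by the instruction that wrote the operand. Labels increase toward the root. The *value* of a tree is the product of its leaves, and $f$ is the sum of the values of all parse trees.

Bisect $\{1,\dots,T\}$ recursively at half-integer points. The *checkpoints* of an instruction are the at most $h$ splitting points of the intervals that contain it. A tree edge *crosses* a checkpoint if the checkpoint lies between its two labels.

Over all parse trees, the edges that cross a given checkpoint have at most $S$ different lower labels, because the corresponding values are in registers at that moment. This is the only place where the memory bound is used.

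Consider a parse tree with exactly $D$ sign leaves. A *fork* is a node with two children, each of which has a sign leaf in its subtree. A *marking of order $j$* consists of:

- a sequence of $M$ forks, called *anchors*;
- a set of $j$ tree edges, called *cuts*, each of which has a sign leaf below it and crosses a checkpoint of the label of some anchor.

Color each leaf by the parity of the number of cuts above it. If the monomial of the tree is good, each cycle edge occurs at exactly one leaf, so this also colors the cycle.

**Lemma B.3.** *Every parse tree with a good monomial has a marking of some order $1\le j\le kM$ whose number of bichromatic links is at least*

$$\kappa_j:=\mu j+\tfrac12kM(n-\mu).$$

*Proof.* Weigh a set of nodes by the number of cycle leaves that it contains. Put $w_0=3\cdot2^{k-1}\ell$, so that $K=2Mw_0$. Repeatedly remove a minimal rooted subtree of weight at least $w_0$. Each has weight less than $2w_0$, so we obtain $M$ disjoint connected parts of weight at least $w_0$.

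Call an edge of a connected part *heavy* if both of its sides within the part have weight at least $\ell$. The heavy edges form a connected subgraph, since an edge between two heavy edges is heavy. If the part has weight at least $3\ell$, consider a minimal rooted subtree of weight at least $\ell$ in it. This subtree has weight less than $2\ell$, so the edge above its root is heavy. That root is a fork.

In each part, repeat the following step $k$ times. Take the smallest bisection interval that contains the labels of all endpoints of heavy edges. By connectivity, some heavy edge crosses its splitting point. Delete that edge and continue in the heavier side.

The weight before each step is at least $3\ell$. An edge that is heavy after a step was also heavy before it, so the $k$ intervals are nested. As the anchor of the part, choose a fork that is an endpoint of a heavy edge in the last step. Its label lies in all $k$ intervals. Hence all $k$ deleted edges cross checkpoints of that label.

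Deleting all $kM$ edges from the whole tree leaves $kM+1$ components, each of weight at least $\ell$. By Lemma B.2, at least $nkM$ links join different components.

Now keep each deleted edge as a cut independently with probability $\frac12$. Each of those links becomes bichromatic with probability $\frac12$. Thus

$$\mathbb E[\#\text{bichromatic links}-\mu j]\ge\tfrac12kM(n-\mu)>0 .$$

Some outcome attains this bound, and it must have $j\ge1$. □

### B.3 Summing over Markings

Fix $j\le kM<D$. Number the cuts of a marked tree in preorder. They divide the tree into $j+1$ pieces. The *type* of the marked tree records:

- for each anchor, its label and the piece that contains it;
- for each cut, its lower label, the piece directly above it, and the number of sign leaves below it.

Given the anchor labels, a cut has at most $SMh$ possible lower labels. The number of types is therefore at most

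$$(TD)^M(ShD^3)^j. \tag{8}$$

Within one type, the pieces can be chosen independently. To see this, regard each piece as a partial parse tree with a hole at each cut directly below it. The type prescribes its root label, its number of sign leaves, the ordered labels of its holes and the labels of its anchors. The checkpoint condition for a hole involves only the label of the hole and that of its parent in the piece. Every hole has a sign leaf below it, so being a fork can also be checked within the piece.

The total value of the marked trees of a type $\tau$ is thus a product of $j+1$ polynomials. Grouping the pieces by color writes it as $F_\tau F'_\tau$.

A tree with $D$ sign leaves has fewer than $D$ forks. Each path from a leaf to the root crosses a given checkpoint at most once, so given the anchors there are at most $DMh$ possible cuts. A tree therefore has at most $D^M(hD^2)^j$ markings of order $j$. Coefficientwise,

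$$\sum_\tau F_\tau F'_\tau\le D^M(hD^2)^j\,f. \tag{9}$$

By Cauchy–Schwarz, (6), (8), (9) and $h\le D$,

$$\sum_\tau\|F_\tau\|\,\|F'_\tau\|\le\sqrt{\#\text{types}}\,\Big\|\sum_\tau F_\tau F'_\tau\Big\|\le(TD^3)^{M/2}(SD^{10})^{j/2}\|f\| .$$

Lemma B.3 gives $\Phi(f)\le\sum_j\sum_\tau\Phi_{\kappa_j}(F_\tau,F'_\tau)$. Apply Lemma B.1 with $2^{-\kappa_j}=(8SD^{10})^{-j}\delta^{kM/2}$:

$$\Phi(f)\le2\Delta^{K/2}\big(TD^3\delta^{k/2}\big)^{M/2}\|f\|\sum_{j\ge1}8^{-j/2}.$$

The last sum is less than $1$. Squaring and using $4\le2^n$ proves Proposition 3.4. □

## C Detailed Algorithm

We prove Theorem 3.1(b) and the upper bound in Corollary 3.2. Put

$$L=\lceil\beta/2^{t/3}\rceil,\qquad\tau=\beta/L,\qquad J=\lceil6\tau\rceil,\qquad g=e^{-\tau H},\qquad\theta=\sum_{j>J}\frac{\tau^j}{j!}\le1 .$$

**Algorithm 1: Segmented Walk Estimator**

1. Draw independent uniform states $x_1,\dots,x_L$, and set $x_{L+1}=x_1$.
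2. For each $i$, compute the $(x_i,x_{i+1})$ entry of $\sum_{j\le J}(-\tau H)^j/j!$ exactly.
3. For each $i$, independently draw $j>J$ with probability $\tau^j/(j!\,\theta)$. Walk $j$ steps from $x_i$, moving from $x$ to $y$ with probability $|H_{xy}|$ and dying with the remaining probability. If the walk survives and ends at $x_{i+1}$, add $\theta$ times its sign product to the entry from step 2. Call the resulting entry $\hat g(x_i,x_{i+1})$.
4. Return $\hat{\mathcal Z}=N^L\prod_i\hat g(x_i,x_{i+1})$.

**Unbiasedness and variance.** Given the states, the factors are independent and coefficientwise unbiased for the entries of $g$. So this is a monotone estimator of $\mathrm{tr}(g^L)=\mathcal Z$.

Let $Q_{xy}=\mathbb E[\hat g(x,y)^2]$. Since $\mathrm{tr}H=0$, the operator norm of $g$ is at least $1$. Each row of $Q$ therefore sums to at most $\|g\|^2+\theta^2\le2\|g\|^2$. Using $\mathcal Z\ge\|g\|^L$,

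$$\mathbb E[\hat{\mathcal Z}^2]=N^L\,\mathrm{tr}(Q^L)\le N(2N)^L\mathcal Z^2 .$$

For small $\eta$ we have $2N\le2^{3n/2}$, so $V\le2^{3nL}$.

**Time and memory.** Step 2 uses the blocked recursion of [1, 2]. Partition the states into blocks of size at most $q$. To apply one block of $(-H)^j$ to a vector, loop over the intermediate blocks and recursively apply $(-H)^{\lfloor j/2\rfloor}$ and then $(-H)^{\lceil j/2\rceil}$. For $j\le J$, this takes $O(qn)$ registers and

$$O\big(q^2(2\lceil N/q\rceil)^{\lceil\log_2J\rceil}\big)$$

instructions.

Choose $q=\Theta(S/n)$ so that $S$ registers suffice. For small $\eta$ and large $n$, we have $2\lceil N/q\rceil\le\sigma^2$ and $LJq^2\le2^{4n}$. Also $\lceil\log_2J\rceil\le t/3+4$. Step 2 thus takes $O(2^{4n}\sigma^{2t/3+8})$ instructions. The walk lengths in step 3 exceed $J$ by amounts with geometric tails. The estimator therefore has time $\sigma^t$ when $t\ge40/\varepsilon$.

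For Corollary 3.2, take $t=3\log_2\beta$. Then $L=1$, and for large $n$,

$$V\cdot\mathbb E[T]\le2^{3n}\sigma^{3\log_2\beta}\le\sigma^{4\log_2\beta}.\qquad\square$$

## D Limitations

The lower bounds apply only to monotone estimators. They do not cover negative constants, as used in Lanczos recurrences, control variates or the signed contractions of [12]. They also do not cover resampling rules that inspect computed signs. They bound the second moment, which is the quantity analyzed in [9], and do not bound the probability of a large error.

The hard families are obtained by a probabilistic argument, and their terms act on $O(\log\beta)$ qubits. We make no claim about the specific Ising, Sherrington–Kirkpatrick or XXZ models studied in [9]. The factor $n^{10}$ and the constants multiplying $t$ have not been optimized.
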